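# Tight Length Bounds for Leading Multiple Teammates with Fixed Memory

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An ad hoc agent may need to lead teammates that best respond to their last $\mathsf{mem}$ observations. For three agents with $x$, $y$ and $z$ actions, Agmon and Stone bounded the graph of this problem by $x^{\mathsf{mem}}yz$ vertices and asked whether the bound is tight. We show that it does not hold, and determine the worst case for every fixed team size $N\ge3$ and fixed $\mathsf{mem}\ge2$. Suppose that the ad hoc agent has $x\ge2$ actions and that each teammate has at least a sufficiently large constant number. Let $|M|$ be the number of payoff entries, let $r_1$ be the largest number of actions of a teammate, and let $Q=\min\{|M|,(|M|/r_1)^2\}$. Then the shortest way to the optimum and the shortest optimal steady cycle both have worst-case length $\Theta(Q^{\mathsf{mem}}/x)$. We also show that two teammates with $n$ actions each can take $\Theta(n^{2\mathsf{mem}})$ rounds to reach the optimum when left to themselves. For polynomially bounded integer payoffs, the leading problem can be solved in randomized time $|M|^{\mathsf{mem}+o(1)}$, and this exponent is optimal under the Strong Exponential Time Hypothesis.

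**Categories and Subject Descriptors:** I.2.11 [Distributed Artificial Intelligence]: Multiagent systems

**General Terms:** Algorithms, Theory

**Keywords:** Ad hoc teamwork, best response, bounded memory, lower bounds

## 1. INTRODUCTION

Agents that were built separately are often required to work toward a common goal. When the existing members of a team cannot be modified, a newcomer can improve the team only through the effect of its own actions on theirs. Consider a warehouse whose robots adapt to what they have recently seen the others do. Before adding a robot that will lead them to a better routine, one would like to know how long the change may take and how hard it is to plan.

Stone *et al.* [16] modeled this situation as a repeated game with a common payoff, played by an *ad hoc agent* and one *best response* teammate. Agmon and Stone [2] extended the model to several teammates. There the maximal payoff $m^*$ may be unreachable, and the goal becomes the best reachable cycle of joint actions. For two teammates with memory $\mathsf{mem}$, they state that the graph to be searched has at most $x^{\mathsf{mem}}yz$ vertices, and they examine whether this can be lowered [2, Section 4.1]. If the bound held, memory would be cheap whenever the ad hoc agent has few actions.

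We show that the teammates' numbers of actions must also be raised to the power $\mathsf{mem}$. This might seem unlikely, since a teammate ignores its own past, sees only the frequencies of the others' actions, and maximizes the same payoff as they do. Nevertheless, teammates can store information in one another's memories with almost no waste. For fixed $N\ge3$ and $\mathsf{mem}\ge2$, we obtain upper and lower bounds that match up to a constant factor, provided that $x\ge2$ and each teammate has at least a certain constant number of actions. Figure 1 gives three cases.

| Numbers of actions | Graph size stated in [2] | Worst-case length |
|---|---|---|
| $x=2,\ y=z=n$ | $O(n^2)$ | $\Theta(n^{2\mathsf{mem}})$ |
| $x=y=z=n$ | $n^{\mathsf{mem}+2}$ | $\Theta(n^{3\mathsf{mem}-1})$ |
| $x=y=n$, $z$ a large constant | $O(n^{\mathsf{mem}+1})$ | $\Theta(n^{2\mathsf{mem}-1})$ |

*Figure 1: Length of the shortest way to $m^*$, and of the shortest optimal steady cycle, for fixed $\mathsf{mem}\ge2$.*

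We first give a graph representation with a valid size bound, and an algorithm that searches it. We then consider an ad hoc agent with a single action. Two teammates left to themselves climb a potential, yet they can pass through a constant fraction of all possible memory contents before reaching $m^*$. The same construction shows that the exponent of our algorithm is optimal under the Strong Exponential Time Hypothesis. Finally, we give the ad hoc agent two or more actions and prove the general lower bound.

## 2. PROBLEM DESCRIPTION

We use the model of [2, Section 4] and write $\mu=\mathsf{mem}$. Agent $0$ is the ad hoc agent and has $x$ actions. Agents $1,\dots,K$, where $K=N-1$, are the *teammates*, and have $r_1\ge\dots\ge r_K$ actions. The common payoff matrix $M$ has $|M|=x\prod_i r_i$ entries, the largest of which is $m^*$. The *cost* of a joint action is $m^*$ minus its payoff. Throughout, $K\ge2$ and $\mu\ge2$ are fixed, and hidden constants may depend on them. We set
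$$Q=\min\{|M|,\ (|M|/r_1)^2\}.$$

The *window* is the sequence of the last $\mu$ joint actions. It initially holds $\mu$ copies of one joint action. In each round the agents act simultaneously. A teammate assumes that each other agent will independently play a uniformly random one of that agent's $\mu$ actions in the window. It plays an action of maximal expected payoff, preferring the lowest index in a tie. Our lower bounds hold for every tie-breaking rule.

**Definition.** A *steady cycle* is a sequence of joint actions that the ad hoc agent can make the team repeat forever, after some finite prefix. Its length is its least period. An *optimal steady cycle* (OSC) is one of minimal average cost. A *leading sequence* is a nonempty play whose last window lies on an OSC.

The ***leading problem*** is to find a leading sequence of minimal cost, together with its OSC. We call $m^*$ *reachable* if some play attains it. In our constructions concerning $m^*$, a team that attains it keeps it forever.

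It suffices to construct games with at most the required numbers of actions. Surplus actions of the ad hoc agent can duplicate an existing action. Entries involving a surplus action of a teammate can be set below all other entries, so that the action is never played.

## 3. LEADING A TEAM BY SEARCHING ITS STATES

In this section we bound the size of the problem from above.

### 3.1 Graphical Representation

The vertices of the graph in [2] are windows. The count $xyz\cdot x^{\mu-1}$ allows $xyz$ choices for the first joint action of a window and $x$ choices for each later one. However, the teammates' later actions also depend on rounds that precede the window. For example, let $x=1$ and $y=z=2$, and let both teammates start with a strictly dominated action. The team passes through $\mu+1$ windows, whereas the count gives four. The results of [2] for $\mu=1$ are not affected.

Define the *state* after round $t$ to be the last $\mu-1$ joint actions, together with the actions that the teammates will play in round $t+1$. A state and an action of the ad hoc agent determine the next window, the cost of the round, and the next state. Let $G$ be the resulting graph on the reachable states. Each vertex has $x$ outgoing edges, and the edges are the windows that can occur after one or more rounds.

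**Theorem 1.** *$G$ has at most $\mu Q^\mu/x$ vertices. Hence some OSC and some minimal cost leading sequence have at most this length. If $m^*$ is reachable, it is reachable within this many rounds.*

*Proof.* There are at most $|M|^\mu/x$ states in all.

For a second bound, let $t\ge\mu-1$. Teammate 1 does not consult its own past. Its actions in rounds $t-\mu+2,\dots,t+1$ are therefore determined by the other agents' actions in rounds $t-2\mu+2,\dots,t$. Those actions, together with the actions of teammates $2,\dots,K$ in round $t+1$, determine the state. This leaves at most $(|M|/r_1)^{2\mu}/x$ states.

For each of the $\mu-1$ earlier values of $t$ there are at most $x^t\le Q^\mu/x$ states. The remaining claims hold because a minimum mean cycle can be chosen simple and costs are nonnegative. $\square$

### 3.2 Algorithm for Solving the Leading Problem

We use a result of Bringmann *et al.* [7]. Consider a connected directed graph with $e$ edges and integer weights of absolute value at most $W$. A randomized algorithm computes its minimum cycle mean in time $e\cdot\mathrm{polylog}(eW)$. The same holds for single-source distances when there is no negative cycle.

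**Algorithm 1**

1. Tabulate each teammate's response to each window of the other agents, and build $G$.
2. Compute the minimum cycle mean of $G$, subtract it from all costs, and scale to integers.
3. Compute distances from the initial state under the new costs. Call an edge *tight* if its cost equals the distance of its head minus that of its tail. Mark the edges that lie on cycles of tight edges.
4. Under the original costs, find a cheapest path from the initial state that ends with a marked edge. Return it, with a cycle of tight edges through that edge.

A cycle has minimum mean exactly when all its edges are tight, so the algorithm is correct. The table of teammate $i$ takes $O(r_i(|M|/r_i)^\mu)$ arithmetic operations, and $G$ has at most $|M|^\mu$ edges. Marking needs only strongly connected components, and step 4 is Dijkstra's algorithm. This gives the following bound.

**Corollary 2.** *For integer payoffs of absolute value at most $W$, the leading problem can be solved in randomized time $|M|^\mu\,\mathrm{polylog}(|M|W)$.*

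## 4. LEADING A TEAM WITH A SINGLE ACTION

In this section $x=1$, so the teammates are effectively alone. We make them carry out a computation. The difficulty is that a payoff entry which encourages one action to follow another also encourages the reverse order. We arrange that a teammate's only serious options are to continue the computation or to repeat an old step, and that continuing is slightly better.

### 4.1 Running a Circuit

A *circuit* of period $P>3\mu$ has a *gate* $(i,s)$ for each teammate $i$ and *phase* $s\in\mathbb Z_P$. A *wire* of lag $l\in\{1,\dots,\mu\}$ leads from a gate $(j,s-l)$ to a gate $(i,s)$ with $i\ne j$. Parallel wires are allowed. Each wire has a finite set of values containing $0$.

Each gate has a set of *legal inputs*, which are assignments to its incoming wires. It maps each legal input to an *output*, an assignment to its outgoing wires. In round $t\ge1$ of the *run*, the gates of phase $t$ are evaluated. A wire of lag $l$ delivers the value produced in round $t-l$, or $0$ if $t-l\le0$.

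Suppose that each value of each wire has an integer *energy*. The *gain* of a legal input is the total energy of its output minus its own total energy. Let $E\ge1$ bound the sum of absolute energies in any input or output.

**Lemma 3.** *If every gain is positive, there is a game with integer payoffs of absolute value $O(E)$ and the following properties. The actions of a teammate are the legal inputs of its gates and $\mu+1$ start actions. After $\mu$ preliminary rounds, the teammates play the inputs of the run for as long as these are legal.*

*Proof.* Call a legal input a *regular* action, and give it the phase of its gate. The start actions are $S_{-\mu},\dots,S_0$, where $S_s$ has phase $s$ and outputs $0$ on every wire. The initial window consists of $S_{-\mu}$. We number the preliminary rounds $1-\mu,\dots,0$.

Two actions of different teammates *fit* if all of the following hold.

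- The phase of one, called the *later*, exceeds that of the other by one of $1,\dots,\mu$ modulo $P$.
- If exactly one is a start action, the other has phase in $\{1,\dots,\mu\}$.
- If the later is regular, it agrees with the output of the earlier on every wire between their gates.

If $b$ and $b'$ fit, let $v(b,b')$ be minus the total energy on the wires in the last condition, or $0$ if the later is a start action. Otherwise let $v(b,b')=-\Lambda$. Let $u(b)$ be the total energy of a regular action $b$, and let $u(S_s)=-(E+\mu+1)-s$. Define
$$M(b_1,\dots,b_K)=\sum_i u(b_i)+\mu\sum_{i<j}v(b_i,b_j).$$

Up to a constant, the expected payoff of action $b$ is its *score* $u(b)+\sum v(b,b')$, where the sum runs over the other teammates' entries $b'$ in the window. Choose $\Lambda=O(E)$ large enough that an action fitting all these entries beats every action that does not. We proceed by induction on the round $t$.

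Let $t\le0$. The window contains $S_{-\mu},\dots,S_{t-1}$. No regular action fits $S_{-\mu}$, so the fitting actions are $S_t,\dots,S_0$. Of these, $S_t$ has the highest score.

Let $t\ge1$. The window has phases $t-\mu,\dots,t-1$. Since $P>3\mu$, a fitting action has phase $t$ or $t-\mu-1$. There are three cases.

- The only fitting regular action of phase $t$ is the input prescribed by the run. Each of its incoming wires is counted once in $u$, and once with the opposite sign in $v$. Its score is $0$.
- A regular action of phase $t-\mu-1$ can fit only when the window has no start action. All its outgoing wires end in the window. Its score is therefore minus its gain, which is negative.
- A fitting start action has score at most $-(E+1)+E<0$.

Thus the prescribed input is the unique best response. $\square$

### 4.2 A Counting Circuit

A periodic circuit can have positive gains throughout if it stores the energy in a counter. We use one digit of the counter for each of the $k=K\mu$ teammate actions in a window.

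Let $\beta\ge2$, and let sets $Z_{j,\rho}\subseteq\{0,\dots,\beta-1\}$ be given for $1\le j\le D$ and $0\le\rho<k$. Call $e\in\{1,\dots,\beta^k\}$ *good* if for every $j$ there is a $\rho$ such that digit $\rho$ of $e$ in base $\beta$ belongs to $Z_{j,\rho}$. As $e$ ranges over this set, its lowest $k$ digits take every combination of values once.

**Lemma 4.** *Let $P=(D+1)k(k+1)$. There is a game with $x=1$, with $O(D\beta)$ actions per teammate, and with integer payoffs of $O(\log(D\beta))$ bits, in which $m^*$ is reached if and only if a good number exists. If $e$ is the least good number, $m^*$ is obtained from round $\mu+Pe$ on, and not earlier. Given the sets, the matrix can be written in time $|M|\cdot\mathrm{poly}(D,\log\beta)$.*

*Proof.* We describe a circuit of period $P$, and call each period of its run an *epoch*.

*Registers.* Gate $(i,s)$ has a wire to gate $(i+1,s+\mu)$, where teammate $K+1$ means teammate $1$. These wires form $k$ cycles, called *registers*, which cover all gates. Number them so that gate $(1,s)$ lies on register $(s-1)\bmod k$. Register $k-1$ takes values $0,\dots,\beta$, and the others take values $0,\dots,\beta-1$.

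*Token.* One more cycle of wires carries a *token* of four bits: *carry*, *sat*, *fail* and *last*. It passes through the gates $(1,\,1+a(k+1))$ for $0\le a<(D+1)k$, which we call *visits*. Between visits it alternates between teammates 2 and 1. All its wires have lag 1, except that the first wire after each visit has lag 2 if $k$ is even.

Visit $a$ lies on register $a\bmod k$, so an epoch consists of $D+1$ sweeps through the registers. Gates other than visits pass the register and the token on unchanged.

*Sweeps.* The first visit discards the incoming token, adds 1 to register 0 modulo $\beta$, records the carry, and clears the other bits. The remaining visits of sweep 0 add the carry in the usual way. Register $k-1$ is not reduced modulo $\beta$, and *last* is set if it reaches $\beta$. At this visit, inputs with value $\beta$ and carry 1 are illegal. All other inputs in the circuit are legal.

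In sweep $j\ge1$, the bit *sat* records whether some register $\rho$ visited so far has its value modulo $\beta$ in $Z_{j,\rho}$. If none has, *fail* is set at the end of the sweep.

*Verdict.* The final token of an epoch gives the verdict *accept* if *fail* is 0, *reject* if *fail* and *last* are both 1, and *continue* otherwise. The last visit has phase $P-k\le P-4$, and the token later passes through $(2,P-2)$ and $(1,P-1)$. The first of these gates sends the verdict to $(1,P)$. The second sends it to $(i,P)$ for all $i\neq1$.

In epoch $e\le\beta^k$, all inputs are legal and the registers are advanced to $e$. The verdict is *accept* exactly when $e$ is good. It is *reject* exactly when $e=\beta^k$ and $e$ is not good.

*Energies.* Value $v$ on register $\rho$ has energy $KPv\beta^\rho$. A token that is taking carry 1 to register $\rho\ge1$ during sweep 0 has energy $KP\beta^\rho$. All other energies are $0$. The first visit then has gain $KP$ and every other gate has gain $0$, for all legal inputs.

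Adding a constant to all energies of one wire transfers that amount of gain between its endpoints. The wires connect all $KP$ gates, since the token meets every register. By processing a spanning tree from its leaves, we can therefore make every gain equal to $1$, using integer constants of absolute value at most $KP$. Lemma 3 now applies with $E=O(P\beta^k)$.

*Stopping.* Let $W$ bound the absolute payoffs of the resulting game, and let $H=3W\mu^{K-1}$. Change the payoff to $2H$ when every teammate's action contains the verdict *accept*, and to $H$ when every teammate's action contains *reject*. Until such an action has been played, every teammate assigns probability zero to the changed entries. The run is thus unaffected up to and including its first verdict other than *continue*.

All teammates play that verdict in the same round. In the next round, each assigns probability at least $\mu^{-(K-1)}$ to all the others repeating it, and probability zero to the opposite verdict. An action with the same verdict has expected payoff at least $2W$, and any other action has at most $W$. By induction the verdict is repeated forever. Since $m^*=2H$, the lemma follows. $\square$

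### 4.3 On the Length of Play and the Time Complexity

The Strong Exponential Time Hypothesis (SETH) [9] states that for every $\delta>0$ there is a $q$ such that $q$-SAT on $\nu$ variables cannot be solved in time $O(2^{(1-\delta)\nu})$. We use the version that includes randomized algorithms.

**Theorem 5.** *Fix $K\ge2$ and $\mu\ge2$. Consider games with $x=1$ and $n$ actions per teammate, so that $|M|=n^K$.*

*(a) For all large $n$ there is a game in which $m^*$ is reached, but only after $\Omega(n^{K\mu})$ rounds.*

*(b) Under SETH, there is no $\varepsilon>0$ for which reachability of $m^*$ can be decided in time $O(|M|^{\mu-\varepsilon})$, even with integer payoffs of $O(\log n)$ bits.*

*Proof.* For (a), take $D=k$ and $Z_{j,j-1}=\{0\}$, with all other sets empty. The only good number is $\beta^k$. Apply Lemma 4 with $\beta=\Theta(n)$.

For (b), take a CNF formula with $\nu$ variables and $D$ clauses. Split the variables into $k$ groups of size at most $\lceil\nu/k\rceil$, and let $\beta=2^{\lceil\nu/k\rceil}$. Read digit $\rho$ as an assignment to group $\rho$, and let $Z_{j,\rho}$ contain the assignments that satisfy clause $j$. A good number exists exactly when the formula is satisfiable.

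Lemma 4 gives a game with $|M|=O(D^K2^{\nu/\mu})$. It can be written in time $2^{\nu/2}\mathrm{poly}(\nu,D)$, and the supposed algorithm would decide it in time $2^{(1-\varepsilon/\mu)\nu}\mathrm{poly}(\nu,D)$. For each fixed $q$, a $q$-CNF formula has polynomially many distinct clauses, so this contradicts SETH. $\square$

Part (a) matches Theorem 1. In the games of part (b), the OSC has cost zero exactly when $m^*$ is reachable. The bound therefore applies to the leading problem, and matches Corollary 2. By duplicating the single action, both parts extend to every fixed $x$.

### 4.4 Steady Cycles of Two Teammates

Although two teammates can take very long to settle, they cannot sustain a long cycle alone. This follows from the standard potential argument for symmetric networks [8, 13]. We include it to show why the next section needs $x\ge2$.

**Proposition 6.** *If $x=1$ and $K=2$, the length of every steady cycle divides $\mu+1$.*

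*Proof.* Subtract from each payoff a tiny multiple of the sum of the two action indices. This preserves the play and removes all ties. Let $b_t,c_t$ be the actions in round $t$, and let $\Phi_t$ be the sum of $M(b_s,c_{s'})$ over all $s\ne s'$ in $\{t-\mu,\dots,t\}$. Then
$$\Phi_{t+1}-\Phi_t=\sum_{s=t-\mu+1}^{t}\big(M(b_{t+1},c_s)-M(b_{t-\mu},c_s)\big)+\sum_{s=t-\mu+1}^{t}\big(M(b_s,c_{t+1})-M(b_s,c_{t-\mu})\big).$$
Both sums are nonnegative, so on a cycle both vanish. Best responses are unique, hence $b_{t+1}=b_{t-\mu}$ and $c_{t+1}=c_{t-\mu}$. $\square$

## 5. LEADING A TEAM WITH TWO OR MORE ACTIONS

With two actions, the ad hoc agent can keep a computation going forever. With more, it can be forced to store part of the data. In this section we use both facts to match Theorem 1. We write $[\,\cdot\,]$ for the indicator of a condition.

### 5.1 Driving a Clock

In a *program* of period $P$, each agent $j$ produces a *datum* $d_j(t)$ from a finite set in each round $t\ge1$. For $t\le0$ all data are $0$. The ad hoc agent chooses its datum freely. The datum of a teammate is a tuple of fields, one of which is a bit called *done*. Each field is computed in one of two ways, by a rule that depends only on $t\bmod P$.

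- A *copy* is a function of one datum produced by another agent in the last $\mu$ rounds.
- A *test* is a bit that equals 1 exactly when a sum of integer-valued functions of such data, each of a single datum, is positive.

**Lemma 7.** *Let $P>4\mu$ be a multiple of 4. For every program of period $P$ there is a game as follows. A teammate's action is a triple $(s,h,d)$ of a phase $s\in\mathbb Z_P$, an alarm level $h\in\{0,\dots,\mu+1\}$ and a datum. The ad hoc agent's action is a symbol and a datum. There are $P$ symbols, and two suffice if its only datum is $0$. There are a schedule of symbols $\sigma(t)$ and numbers $\pi(t)$, both of period $P$, such that:*

*(a) If the schedule was followed before round $t$, each teammate plays $(t\bmod P,\,0,\,d)$ in round $t$, with $d$ as in the program. If it is also followed in round $t$, the payoff is $\pi(t)+[\text{all teammates have done}=1]$.*

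*(b) In all rounds after the first wrong symbol, every teammate has $h>0$ and the payoff is below $\min_t\pi(t)$.*

*Proof.* We use two ways of cutting the circle of phases into a line:
$$\mathrm{pos}_0(s)=(s+P/2)\bmod P,\qquad \mathrm{pos}_1(s)=s\bmod P.$$
Let $\chi(t)=0$ if $t$ is congruent to an integer in $(-P/4,P/4]$, and let $\chi(t)=1$ otherwise. Since $P>4\mu$, the function $\mathrm{pos}_{\chi(t')}$ takes consecutive increasing values on $t-\mu,\dots,t$ whenever $t-\mu\le t'<t$.

Let $\sigma(t)=t\bmod P$, or $\sigma(t)=\chi(t)$ in the two-symbol case. In both cases a symbol $s_0=\sigma(t)$ determines $\chi(t)$, and we write $\mathrm{pos}$ for the corresponding function. Initially the ad hoc agent plays $(\sigma(0),0)$ and the teammates play $(0,0,0)$.

The datum of teammate $i$ in round $t$ of the program is the unique maximizer of an integer score
$$\sum_{j\ne i}\sum_{l=1}^{\mu}f^{\,t}_{ijl}\big(d,\,d_j(t-l)\big),\tag{1}$$
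whose terms depend only on $t\bmod P$. Indeed, a copy contributes the indicator that its field is correct, and a test with sum $\Sigma$ contributes its bit times $2\Sigma-1$. Let $g_i^t(d)=\sum_{j,l}f^{\,t}_{ijl}(d,0)$, and fix a teammate $i'\ne i$ for each $i$.

The payoff has five terms. In the first four, $i$ and $j$ range over teammates, and $\mathrm{ind}$ is any numbering of the pairs $(s,h)$.
$$\begin{aligned}
T_1&=\sum_{i<j}[h_i>0,\ h_j>0]\,\big(1-2[h_i=h_j]\big),\\
T_2&=\sum_{i\ne j}[h_i>0]\,\big(2\mu[\sigma(s_j)=\sigma(s_i)]-2\mu[s_0=\sigma(s_i)]-1\big),\\
T_3&=\sum_{i<j}\big[\,|\mathrm{pos}(s_i)-\mathrm{pos}(s_j)|=1\,\big]\,(\mu+1)^{\max\{\mathrm{pos}(s_i),\mathrm{pos}(s_j)\}},\\
T_4&=\sum_i \mathrm{ind}(s_i,h_i),\\
T_5&=[\text{all teammates have the same phase and done}=1]\\
&\quad+\sum_{i\ge1}\sum_{j\ne i}\sum_{l=1}^{\mu}[s_i-s_j\equiv l]\,\big(\mu f^{s_i}_{ijl}(d_i,d_j)-\mu f^{s_i}_{ijl}(d_i,0)+[j=i']\,g_i^{s_i}(d_i)\big).
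\end{aligned}$$
In $T_5$ the index $j$ includes the ad hoc agent. In the two-symbol case these summands are zero.

Let $M=\sum_a\Lambda^{5-a}T_a$. The expectation of each term is a multiple of $\mu^{-K}$. For large $\Lambda$, a teammate therefore maximizes the expectations of $T_1,\dots,T_5$ lexicographically. We ignore summands that do not involve its own action.

The first four terms are symmetric in the teammates and independent of the data, and $T_4$ separates any two pairs $(s,h)$. By induction, all teammates play the same pair $(s,h)$ in each round of every play.

We prove (a) by induction on $t$. The window has no alarm, so $T_1$ contributes zero. Each symbol occurs in the ad hoc agent's window exactly as often as it occurs among the values $\sigma(s_j)$ in the window of teammate $j$. Hence $T_2$ is negative for $h>0$ and zero for $h=0$, and $h=0$ is chosen.

Next fix any symbol in the window. The largest position of a phase in the window is $\mathrm{pos}(t)-1$. Against each other teammate, phase $t$ earns at least $(\mu+1)^{\mathrm{pos}(t)}/\mu$ from $T_3$, and any other phase earns at most $(\mu+1)^{\mathrm{pos}(t)-1}$. Hence phase $t$ is chosen.

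For this phase, the first indicator in $T_5$ is zero against the window. So are the summands in which the choosing teammate has the role of $j$, because $P>2\mu$. The expectation of the remaining summands is exactly (1). This includes rounds $t\le\mu$, since the initial entries have datum $0$ and contribute only to $g_i^t$. The teammate thus plays the programmed datum.

If round $t$ is on schedule, all phases in it are equal, so the triple sum in $T_5$ adds nothing to the actual payoff. The first four terms depend only on $t\bmod P$. This proves (a).

For (b), suppose that the first wrong symbol is played in round $t-1$. The ad hoc agent's window then lacks one occurrence of $\sigma(t-1)$. The term $T_1$ is still zero, and $T_2$ is positive for phase $t-1$ with $h>0$. The teammates therefore choose $h>0$ in round $t$.

Whenever the window contains an alarm, one of the $\mu+1$ positive levels is absent from it. That level makes the expectation of $T_1$ positive, whereas $h=0$ makes it zero. So alarms continue forever. All teammates choose the same level, so the actual value of $T_1$ is negative, while on schedule it is zero. $\square$

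### 5.2 Dividing the Memory

We divide the agents' actions among *links*. There is a link for each pair of teammates, a link between agents 0 and 1, and a link from agent 0 to itself. Each link has a real *size* of at least 1.

Let $R=\prod_{i\ge2}r_i$, let $r_1'=\min\{r_1,R\}$, and let $r_i'=r_i$ for $i\ge2$. Form a circle from arcs of lengths $\log r_i'$. No arc is longer than half the circle. Define the size $n_{ij}$ by letting $\log n_{ij}$ be the length of the part of arc $i$ that lies opposite arc $j$. Then $n_{ij}=n_{ji}$, and the product of the $n_{ij}$ over teammates $j\ne i$ is $r_i'$. The other two sizes are
$$n_{01}=\min\{x,\max\{1,r_1/R\}\},\qquad n_{00}=x/n_{01}.$$

Since $r_1'n_{01}=\min\{r_1,xR\}$, the product of the sizes of the links at each agent is at most its number of actions. Moreover,
$$n_{00}^{\mu-1}\;n_{01}^{2\mu-1}\prod_{1\le i<j}n_{ij}^{2\mu}=x^{\mu-1}\big(R\min\{r_1,xR\}\big)^\mu=Q^\mu/x.\tag{2}$$

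The exponents in (2) are the numbers of registers that the links can hold. Each agent has one field for each of its links. On a given link, write $(i,t)$ for the field of agent $i$ in round $t$, and call it a *cell*. Figure 2 assigns each cell to a register, and gives it a predecessor in the same register.

| Link | Cell | Register | Predecessor |
|---|---|---|---|
| teammates $i<j$ | $(i,t)$ | $t\bmod2\mu$ | $(j,t-\mu)$ |
| teammates $i<j$ | $(j,t)$ | $(t-\mu)\bmod2\mu$ | $(i,t-\mu)$ |
| agents 0 and 1 | $(0,t)$ | $t\bmod(2\mu-1)$ | $(1,t-\mu+1)$ |
| agents 0 and 1 | $(1,t)$ | $(t-\mu)\bmod(2\mu-1)$ | $(0,t-\mu)$ |
| agent 0 alone | $(0,t)$ | $t\bmod(\mu-1)$ | $(0,t-\mu+1)$ |

*Figure 2: The registers of a link. In round $t+1$, teammate 2 sees both the cell $(0,t)$ and its predecessor.*

### 5.3 The Lower Bound

**Theorem 8.** *Fix $K\ge2$ and $\mu\ge2$. There is a constant $c$ such that, for all $x\ge2$ and $r_1\ge\dots\ge r_K\ge c$, the following games with these numbers of actions exist:*

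*(a) a game in which $m^*$ can be reached and kept, but reaching it takes $\Omega(Q^\mu/x)$ rounds;*

*(b) a game in which every OSC has length $\Omega(Q^\mu/x)$.*

*Proof.* Let $P=4\mu(2\mu-1)(\mu-1)$ and $c=2^7P(\mu+2)$. The fields of a link of size $n$ take $n'=\max\{1,\lfloor n/c\rfloor\}$ values.

For an agent with $r$ actions, the link fields together take at most $\max\{1,r/c\}$ values. Each teammate thus has room for a phase, an alarm level and seven bits. If $x\ge c$, the ad hoc agent has room for $P$ symbols. If $x<c$, its fields are trivial and two symbols suffice.

*Moduli.* Let $\kappa$ be the total number of registers, which is a constant. If $n'\ge2^\kappa$, Bertrand's postulate gives at least $\kappa$ primes in $(n'/2^\kappa,n']$. Give each register of such a link a prime modulus from this interval, using no prime twice anywhere. Give all other registers modulus 1. By (2), the product $\Pi$ of all moduli is $\Omega(Q^\mu/x)$.

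*The program.* Round $t$ belongs to epoch $\lceil t/P\rceil$. The *correct value* of a cell is its epoch reduced by the modulus of its register. The zero data of rounds $1-\mu,\dots,0$ are correct. The correct value of a cell is obtained from that of its predecessor by a function that depends only on $t\bmod P$: add 1 modulo the register's modulus if a new epoch has begun. Teammates fill their cells by copies using these functions. The ad hoc agent *cheats* if it plays an incorrect value.

The seven bits are the following tests.

- In round $t+1$, teammate 2 compares each of the two cells $(0,t)$ with the value computed from its predecessor. It has four *comparison bits*, one for each cell and each direction of strict inequality.
- A teammate sets *error* if another teammate set *error* or a comparison bit in one of the last two rounds.
- The bit *nonzero* is 0 in the first two rounds of each epoch. Later, a teammate sets it if another teammate set it in one of the last two rounds, or if another agent had a nonzero cell in the last round.
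- A teammate sets *done* exactly when the round is the last of an epoch and no other teammate set *error* or *nonzero* in the preceding round.

Until the ad hoc agent cheats, all cells are correct and no comparison bit is set. If it first cheats in round $t$, teammate 2 sets a comparison bit in round $t+1$. The other teammates set *error* in rounds $t+2$ and $t+3$, and all teammates set it from round $t+3$ on. Hence *done* is never set after round $t+3$.

Consider an epoch whose number is not divisible by $\Pi$. Some register has a nonzero correct value, and it has a cell among rounds $2,\dots,2\mu+1$ of the epoch. If there has been no cheating by the last of these rounds, all teammates set *nonzero* from round $2\mu+4$ of the epoch to its end. Otherwise they all set *error* from that round on. Since $P\ge2\mu+5$, nobody sets *done* in this epoch.

If the ad hoc agent never cheats, all cells are zero in the epochs divisible by $\Pi$. All teammates then set *done* exactly in the rounds divisible by $P\Pi$.

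*Part (b).* Apply Lemma 7 to this program. Call an infinite play *honest* if it follows the schedule and never cheats. Up to duplicate actions there is one honest play. It is periodic, and its average payoff exceeds the average of $\pi$ by $1/(P\Pi)$.

A play that follows the schedule but cheats earns the extra unit only finitely often, so its average payoff is that of $\pi$. A play that leaves the schedule earns less still. Thus a play that reaches an OSC and repeats it must be honest, and the length of the OSC is a multiple of $P\Pi$.

*Part (a).* In the same game, call a teammate's action *final* if it has $h=0$ and *done* $=1$. Replace every entry in which all teammates play final actions by one sufficiently large number, which becomes $m^*$.

The changed entries have probability zero for every teammate until some final action has been played. By Lemma 7 and the analysis above, no final action is played before round $P\Pi$. Honest play makes all teammates play final actions in that round. As in Lemma 4, they then do so forever. $\square$

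Together with Theorem 1, this gives the answer for the teams considered in [2, Section 4.1].

**Corollary 9.** *Fix $\mathsf{mem}\ge2$. For three-agent teams with $x\ge2$ and $y\ge z\ge c$, the shortest play reaching $m^*$ (when one exists) and the shortest OSC both have worst-case length*
$$\Theta\big(x^{\mathsf{mem}-1}\,(z\cdot\min\{y,xz\})^{\mathsf{mem}}\big).$$

## 6. RELATED WORK

Stone *et al.* [15, 16] studied a single best response teammate, for which $m^*$ is always reachable. Agmon and Stone [2] introduced the model and the steady cycles used here, and our upper bounds refine their graph search. Their NP-hardness reduction, for two agents, lets the memory grow with the instance, so it does not determine the exponent for fixed memory. Agmon *et al.* [1] later considered uncertainty about the teammates' behavior. Our bounds require no uncertainty.

Ahmadi *et al.* [3] showed that optimal play against an opponent that minimizes empirical risk is NP-hard to approximate, even in zero-sum games. In our setting all agents share one payoff, and for fixed memory the problem is polynomial, so the question is the degree of the polynomial.

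The teammates' rule is a deterministic relative of Young's adaptive play [17]. With unbounded memory it becomes fictitious play, for which Panageas *et al.* [11] proved exponential lower bounds in two-player games with a common payoff. Anagnostides *et al.* [4] proved exponential lower bounds for regularized learners in potential games. In those results the delay comes from totals accumulated over the whole history. With fixed memory there are only polynomially many windows, and Theorem 5 shows that a constant fraction of them can be visited.

Goles and Martínez [8] and Poljak and Sůra [13] give the potential arguments on which Proposition 6 is based. Orponen [10] used a counter to drive a general computation in a symmetric neural network, and Bennett [6] discussed driving a computation by a small energy bias. Section 4 draws on both ideas. What it adds is a simulation, by agents that see only frequencies, which loses just a constant factor in the number of states. The two alternating payoff landscapes in Lemma 7 are in the spirit of ratchets driven by a fluctuating potential [5].

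Two other tools are standard. Counting with coprime cycles appears in Stockmeyer and Meyer [14]. Splitting the variables of a formula into groups follows reductions such as those of Pătraşcu and Williams [12].

## 7. CONCLUSIONS AND FUTURE WORK

We examined the problem of leading a fixed number $K\ge2$ of teammates with fixed memory $\mathsf{mem}\ge2$. When the ad hoc agent has at least two actions and the teammates have enough actions, the worst-case length of the shortest way to $m^*$, and of the shortest optimal steady cycle, is $\Theta(Q^{\mathsf{mem}}/x)$. This corrects the state count in [2]. For teammates with equally many actions, paths of the maximal order occur even without an effective leader. Under SETH, the running time $|M|^{\mathsf{mem}}$ cannot be improved by a polynomial factor.

Several questions remain. Our constants depend on $N$ and $\mathsf{mem}$, and the constructions need a number of teammate actions that grows with $\mathsf{mem}$. They therefore do not cover teammates with very few actions. The time bound is tight as a function of $|M|$, but a finer bound may be possible when $x$ is large. It would also be interesting to extend Section 5.2 to teammates with different memory sizes.
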